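\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\argmax}{\operatorname*{argmax}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal Design Limits of LinUCB: A Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Liu, Tan and Xu: on a finite action set with reward gaps $O(n^{-1/2})$, the empirical sampling distribution of LinUCB approaches the set of D-optimal designs as the horizon $n$ grows. The proof rests on a deterministic inequality that holds for every sequence of actions. Up to a vanishing error, the D-efficiency of the sequence is at least the time average of the ratio between the variance of the selected action and the largest available variance. Since this bound is linear in the ratios, it suffices to study LinUCB one round at a time and in expectation. No time-uniform concentration bound is needed, and a single telescoping sum replaces the convergence theory of approximate Fedorov--Wynn procedures. The same argument gives an expected efficiency loss of $O(\sqrt{\log\log n/\log n})$ and extends the limit to all gaps of order $o(\sqrt{(\log n)/n})$.
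\end{abstract}

\section{Introduction}

In a linear bandit, a learner repeatedly selects a feature vector and receives a noisy reward whose mean is linear in that vector. LinUCB selects the action for which the estimated reward plus an uncertainty bonus is largest \citep{Li2010}. Its regret has been studied extensively \citep{Dani2008,Abbasi2011}. Less is known about how often it plays each action, although these frequencies determine what can be inferred from the data afterwards.

\citet{LTX2026} identified the frequencies in the \emph{small-gap regime}, in which mean rewards differ by $O(n^{-1/2})$ over a horizon of $n$ rounds. They proved that the empirical sampling distribution approaches the set of D-optimal designs, and from this they derived regret asymptotics and a central limit theorem. Their proof, the only one we know of, has four steps. It bounds the prediction error simultaneously in all rounds. It deduces that every action after an initial period nearly maximizes the prediction variance. It then proves a convergence theorem for triangular arrays of such nearly greedy sequences, and finally it removes the initial period.

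Much of this work goes into obtaining and using a guarantee for \emph{every} late round, whereas the conclusion concerns only an average over rounds. This suggests a question:
\begin{quote}{\it Is it enough that LinUCB nearly maximizes the variance on average?}
\end{quote}

It is, and the statement about averages is the easier one to prove. Let $\rho_t\in[0,1]$ be the variance of the action played in round $t$, divided by the largest variance available in that round. We show that every sequence of actions satisfies
\begin{equation}\label{eq:informal}
\text{D-efficiency after $n$ rounds}\ \ge\ \frac1n\sum_{t=1}^n\rho_t-o(1).
\end{equation}
Because \eqref{eq:informal} holds on every sample path, we may take expectations. It remains to bound $\E[1-\rho_t]$ for one $t$ at a time, which requires only the first moment of the estimation error. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[htbp]
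\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{p{2.6cm}p{6.3cm}p{5.8cm}}
\toprule
 & \textbf{\citet{LTX2026}} & \textbf{This paper}\\
\midrule
\textbf{Noise} & A time-uniform event, from Ville's inequality, peeling and union bounds & An expectation at a fixed time, from a finite mixture and Jensen's inequality\\
\textbf{Selection rule} & $\rho_t\ge1-\varepsilon_n$ for all $t\ge r_n$, with tuned sequences $\varepsilon_n$ and $r_n$ & One inequality, valid in every round and on every path\\
\textbf{Design limit} & A triangular-array theorem, using a crude growth bound, a uniform Taylor estimate and subsequences & One telescoping sum, with no hypothesis on the actions\\
\textbf{Early rounds} & A further lemma that restarts the array and compares two empirical measures & Terms of size at most $1/n$ in an average\\
\bottomrule
\end{tabular}
\caption{Two Proofs of the Optimal-Design Limit}
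\label{tab:compare}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item \textbf{An efficiency inequality for arbitrary action sequences.}
Proposition~\ref{prop:eff} is the precise form of \eqref{eq:informal}. The idea is to use as a potential the normalized $d$th root of the determinant of the design matrix \emph{plus} its log-determinant. This potential rises by at least $\rho_t$ in every round, from the first round on.

\item \textbf{A short proof of the optimal-design limit.}
We prove Theorem~1 of \citet{LTX2026} under its original hypotheses, for every noise level and every exploration parameter $\beta_t=\Omega(\log t)$. We invoke no result from the bandit or design literature.

\item \textbf{A rate and a wider range of gaps.}
With no extra step, the proof bounds the expected loss of D-efficiency and allows gaps of order $o(\sqrt{(\log n)/n})$.
\end{itemize}

\subsection{Related Works}

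\textbf{\quad Sampling allocation of UCB-type algorithms.}
\citet{KalvitZeevi2021} determine the limiting allocation of UCB1 with two arms, and \citet{KhamaruZhang2024} treat several arms. \citet{Fan2025} study LinUCB on the unit ball with a fixed parameter. The theorem proved here is due to \citet{LTX2026}, as is the insight that small gaps make LinUCB resemble variance maximization. We also keep three elementary devices from their proof: grouping the noise by action, comparing the selected action with the one of largest variance, and bounding that variance below through the $d$th root of the determinant. Our contribution is the inequality \eqref{eq:informal} and the argument in expectation that it permits.

\textbf{Sequential construction of optimal designs.}
\citet{Wynn1970} and \citet{Fedorov1972} construct D-optimal designs by repeatedly adding a point of largest variance. \citet{Madan2019} give finite-sample guarantees for greedy design, and \citet{Freise2019} analyze an adaptive form of Wynn's algorithm. \citet{Pronzato2000} studies a rule that, like LinUCB, adds a variance term to an estimated response. These works analyze particular selection rules, while Proposition~\ref{prop:eff} assumes none. The relation between largest variance and determinant used in \eqref{eq:amgm} is classical \citep{KW1960,Atwood1969}.

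\textbf{Elliptical potentials and self-normalized bounds.}
The elliptical potential lemma bounds a sum of variances by a log-determinant \citep{Dani2008,Abbasi2011}; see \citet{Carpentier2020} and \citet[Exercise~19.3]{LS2020} for variants. Proposition~\ref{prop:eff} is a relative of that lemma in which each variance is divided by the current maximum. We have not found it in the literature. Lemma~\ref{lem:error} is a routine use of the method of mixtures \citep{RobbinsSiegmund1970,delaPena2004}, and we claim no novelty for its technique. Iterated-logarithm risk bounds for adaptively sampled means appear in \citet{Shin2019}.

\subsection{Outline of the Paper and Notation}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} states the theorem and derives it from three inequalities, which are proved in Appendix~\ref{app}. Section~\ref{sec:conclusion} concludes.

For a positive definite matrix $V$, we write $\|x\|_V=\sqrt{x^\top Vx}$. The symbol $\preceq$ denotes the positive semidefinite order, $\delta_a$ the unit mass at $a$, and $\Rightarrow$ weak convergence. Constants in $O(\cdot)$ are deterministic and independent of $n$ and $t$.

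\section{Preliminaries}
\label{sec:prelim}

This section recalls the model and the algorithm as formulated by \citet{LTX2026}.

\subsection{Linear Bandits in the Small-Gap Regime}

Fix an action set $\cA\subset\mathbb R^d$. For each horizon $n$ there is a separate instance with parameter $\theta_\star^{(n)}$. In round $t\le n$ of that instance, the learner plays $A_t^{(n)}\in\cA$ and observes
\[
X_t^{(n)}=\langle A_t^{(n)},\theta_\star^{(n)}\rangle+\eta_t^{(n)}.
\]
All our estimates concern one instance at a time, so we drop the superscript $(n)$. Let $\mathcal F_t$ be generated by the first $t$ actions and rewards, and let
\[
\Delta_n:=\max_{a,b\in\cA}\langle a-b,\theta_\star\rangle
\]
be the largest reward gap. The constants $\sigma$ and $C_{\theta_\star}$ below do not depend on $n$.

\begin{assumption}[Subgaussian noise]\label{ass:noise}
$\E[e^{u\eta_t}\mid\mathcal F_{t-1},A_t]\le e^{\sigma^2u^2/2}$ for all $u\in\mathbb R$ and $t\le n$.
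\end{assumption}

\begin{assumption}[Finite spanning action set]\label{ass:finite}
The set $\cA$ is finite and spans $\mathbb R^d$. We put $L:=\max_{a\in\cA}\|a\|_2>0$.
\end{assumption}

\begin{assumption}[Bounded parameters]\label{ass:param}
$\|\theta_\star\|_2\le C_{\theta_\star}$ in every instance.
\end{assumption}

\begin{assumption}[Small gaps]\label{ass:gap}
$\Delta_n=O(n^{-1/2})$.
\end{assumption}

\subsection{The LinUCB Algorithm}

For a fixed $\lambda>0$ and $0\le t\le n$, set
\[
V_t:=\lambda I_d+\sum_{s=1}^tA_sA_s^\top,
\qquad
\widehat\theta_t:=V_t^{-1}\sum_{s=1}^tA_sX_s .
\]
Note that $\lambda I_d\preceq V_t\preceq(\lambda+nL^2)I_d$. With ties broken arbitrarily, LinUCB plays
\begin{equation}\label{eq:rule}
A_t\in\argmax_{a\in\cA}\Bigl\{\langle a,\widehat\theta_{t-1}\rangle+\sqrt{\beta_t}\,\|a\|_{V_{t-1}^{-1}}\Bigr\}.
\end{equation}
Here $(\beta_t)$ is any deterministic nonnegative sequence with $\beta_t=\Omega(\log t)$. This covers all the radii allowed by \citet{LTX2026}, including their default choice, for which $\beta_t\ge2\log t$.

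\subsection{Empirical Sampling Distributions and D-Efficiency}

A \emph{design} is an element $\pi$ of the simplex $\cP(\cA)$ of probability measures on $\cA$. The $1$-Wasserstein distance $W_1$ induces the usual compact topology on this simplex, which is also the topology of weak convergence. We write $\dist_{W_1}$ for the distance to a set. The empirical sampling distribution, the information matrix and the set of D-optimal designs are
\[
\pi_n:=\frac1n\sum_{t=1}^n\delta_{A_t},
\qquad
M(\pi):=\sum_{a\in\cA}\pi(a)\,aa^\top,
\qquad
\cP_D:=\argmax_{\pi\in\cP(\cA)}\det M(\pi).
\]
Fix $\pi^\star\in\cP_D$ and put $M^\star:=M(\pi^\star)$. Since $\cA$ spans $\mathbb R^d$, we have $\det M^\star>0$. The \emph{D-efficiency}
\[
\eff(\pi):=\left(\frac{\det M(\pi)}{\det M^\star}\right)^{1/d}
\]
is continuous, takes values in $[0,1]$, and equals $1$ exactly on $\cP_D$.

\section{Optimal-Design Limit of LinUCB}
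\label{sec:main}

We first state the limit, together with the quantitative bound from which it follows, and then give the proof.

\subsection{Optimal-Design Limit with a Rate}

\begin{theorem}[Optimal-design limit of LinUCB]\label{thm:main}
Under Assumptions~\ref{ass:noise}--\ref{ass:param}, LinUCB satisfies, as $n\to\infty$,
\begin{equation}\label{eq:rate}
\E\bigl[1-\eff(\pi_n)\bigr]
=O\!\left(\frac{\sqrt{\log\log n}+\sqrt n\,\Delta_n}{\sqrt{\log n}}\right).
\end{equation}
If Assumption~\ref{ass:gap} also holds, or more generally if $\Delta_n=o(\sqrt{(\log n)/n})$, then
\begin{equation}\label{eq:limit}
\dist_{W_1}(\pi_n,\cP_D)\xrightarrow{\mathbb P}0 .
\end{equation}
If moreover $\cP_D=\{\pi^\star\}$, then $\pi_n\Rightarrow\pi^\star$ in probability.
\end{theorem}

Under Assumption~\ref{ass:gap}, the last two assertions are Theorem~1 of \citet{LTX2026}.

\begin{remark}[Range of gaps]
\citet{LTX2026} note that their gap condition is used at a single step and might be relaxed. The range obtained here agrees with the one known for UCB1 with two arms, whose limiting allocation ceases to be uniform at gaps of order $\sqrt{(\log n)/n}$ \citep[Theorem~1]{KalvitZeevi2021}.
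\end{remark}

\subsection{Main Steps in the Proof of Theorem~\ref{thm:main}}

The proof follows a single quantity, the \emph{relative variance} of the selected action:
\[
\rho_t:=\frac{h_t}{g_t}\in[0,1],
\qquad\text{where}\quad
h_t:=A_t^\top V_{t-1}^{-1}A_t,
\quad
g_t:=\max_{a\in\cA}a^\top V_{t-1}^{-1}a>0 .
\]
Step~1 bounds the efficiency in terms of the $\rho_t$. Step~2 bounds $\rho_t$ in terms of the estimation error, and Step~3 bounds the mean of that error.

\subsubsection*{Step 1: From relative variance to efficiency}

\begin{proposition}[Efficiency inequality]\label{prop:eff}
Under Assumption~\ref{ass:finite}, there is a constant $C$, depending only on $\cA$ and $\lambda$, such that for all $n\ge2$ and all $A_1,\dots,A_n\in\cA$,
\[
1-\eff(\pi_n)\le\frac1n\sum_{t=1}^n(1-\rho_t)+\frac{C\log n}{n^{1/d}} .
\]
\end{proposition}

A round thus costs at most $1/n$ in this bound, whenever it occurs and whatever is played in it. This is why no guarantee that holds simultaneously over rounds is required.

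\subsubsection*{Step 2: From estimation error to relative variance}

\begin{lemma}[Relative variance under LinUCB]\label{lem:opt}
Under Assumption~\ref{ass:finite}, in every round $t\le n$ of LinUCB,
\[
\sqrt{\beta_t}\,(1-\rho_t)\le4\|\widehat\theta_{t-1}-\theta_\star\|_{V_{t-1}}+2\Delta_n\sqrt{n+\lambda/L^2}.
\]
\end{lemma}

This is the only use of the selection rule. The bound is linear in the estimation error, so a first moment of that error suffices.

\subsubsection*{Step 3: Mean estimation error at a fixed time}

\begin{lemma}[Mean estimation error]\label{lem:error}
Let $\ell_n:=\sqrt{\log(2+\log_2n)}$. Under Assumptions~\ref{ass:noise}--\ref{ass:param}, for any sampling rule and any fixed $0\le t\le n$,
\[
\E\|\widehat\theta_t-\theta_\star\|_{V_t}\le\sqrt\lambda\,C_{\theta_\star}+(1+2\sigma^2)|\cA|\,\ell_n .
\]
\end{lemma}

The mean error is therefore $O(\sqrt{\log\log n})$, which is small compared with $\sqrt{\beta_t}$ in most rounds. The theorem follows by averaging.

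\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\sqrt n\le t\le n$ we have $\beta_t=\Omega(\log n)$. Lemmas~\ref{lem:opt} and~\ref{lem:error} then show that $\E[1-\rho_t]$ is bounded by the right side of \eqref{eq:rate}, uniformly in these $t$. For $t<\sqrt n$ we use $1-\rho_t\le1$. Taking expectations in Proposition~\ref{prop:eff} gives \eqref{eq:rate}, because the remaining terms $n^{-1/2}$ and $Cn^{-1/d}\log n$ are of smaller order.

Now let $\Delta_n=o(\sqrt{(\log n)/n})$ and fix $\varepsilon>0$. On the compact set $\{\pi:\dist_{W_1}(\pi,\cP_D)\ge\varepsilon\}$, the continuous function $1-\eff$ is positive, hence at least some $\kappa>0$. By Markov's inequality and \eqref{eq:rate},
\[
\mathbb P\bigl(\dist_{W_1}(\pi_n,\cP_D)\ge\varepsilon\bigr)\le\kappa^{-1}\,\E\bigl[1-\eff(\pi_n)\bigr]\longrightarrow0 .
\]
This proves \eqref{eq:limit}. The last assertion is \eqref{eq:limit} for a singleton $\cP_D$.
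\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The optimal-design limit of LinUCB follows from two facts. Any sequence of actions is, up to $o(1)$, at least as efficient as its average relative variance, and under small gaps LinUCB drives that average to one. The first fact applies to every algorithm, so a D-optimal limit for another sampling rule can be proved by checking only that $n^{-1}\sum_t\E\rho_t\to1$. We have not determined whether the rate in \eqref{eq:rate} is sharp. Nor does our argument identify the limiting design when $\cP_D$ has more than one element, a question raised by \citet{LTX2026}.

\appendix
\section{Proofs of the Three Inequalities}
\label{app}

\subsection{Proof of the Efficiency Inequality}

\begin{proof}[Proof of Proposition~\ref{prop:eff}]
Let $y_t:=(\det V_t/\det M^\star)^{1/d}$. We bound the maximum $g_t$ below by an average under $\pi^\star$, and apply the arithmetic--geometric mean inequality to the positive eigenvalues of $V_{t-1}^{-1}M^\star$:
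\begin{equation}\label{eq:amgm}
g_t\ge\sum_{a\in\cA}\pi^\star(a)\,a^\top V_{t-1}^{-1}a=\tr(V_{t-1}^{-1}M^\star)\ge\frac d{y_{t-1}} .
\end{equation}
Since $\det V_t=(1+h_t)\det V_{t-1}$, we also have $\frac{h_t}{1+h_t}\le\log(1+h_t)=d\log\frac{y_t}{y_{t-1}}$. Combining these two facts with $h_t\le g_t$, and then using $\log x\le x-1$, we obtain
\[
\rho_t=\frac{1+h_t}{g_t}\cdot\frac{h_t}{1+h_t}
\le\Bigl(\frac{y_{t-1}}d+1\Bigr)\,d\log\frac{y_t}{y_{t-1}}
\le(y_t-y_{t-1})+d\log\frac{y_t}{y_{t-1}} .
\]
The right side telescopes, and $y_n/y_0\le1+nL^2/\lambda$. Hence
\[
\frac1n\sum_{t=1}^n\rho_t\le\frac{y_n}n+\frac dn\log\Bigl(1+\frac{nL^2}\lambda\Bigr).
\]
Finally, $V_n/n=M(\pi_n)+(\lambda/n)I_d$, and the determinant is Lipschitz on bounded sets. Thus $(y_n/n)^d\le\eff(\pi_n)^d+O(1/n)$, and so $y_n/n\le\eff(\pi_n)+O(n^{-1/d})$, with constants depending only on $\cA$ and $\lambda$.
\end{proof}

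\subsection{Proof of the Relative-Variance Bound}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Let $b\in\cA$ attain the maximum $g_t$. In \eqref{eq:rule}, the index of $A_t$ is at least that of $b$. This and the Cauchy--Schwarz inequality give
\[
\sqrt{\beta_t}\,\bigl(\sqrt{g_t}-\sqrt{h_t}\bigr)
\le\langle A_t-b,\widehat\theta_{t-1}\rangle
\le\Delta_n+2\sqrt{g_t}\,\|\widehat\theta_{t-1}-\theta_\star\|_{V_{t-1}} .
\]
Divide by $\sqrt{g_t}$, and use $g_t\ge L^2/(\lambda+nL^2)$ and $1-\rho_t\le2(1-\sqrt{\rho_t})$.
\end{proof}

\subsection{Proof of the Mean Error Bound}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Let $N_a$ be the number of rounds $s\le t$ with $A_s=a$, and let $Q_a$ be the sum of $\eta_s$ over those rounds. Put $Z_a:=|Q_a|/\sqrt{N_a}$, with $Z_a:=0$ if $N_a=0$. Evaluating the inequality of quadratic forms $N_aaa^\top\preceq V_t$ at the vector $V_t^{-1}a$ gives $N_a\|a\|_{V_t^{-1}}^2\le1$. By the triangle inequality,
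\[
\|\widehat\theta_t-\theta_\star\|_{V_t}
=\Bigl\|\sum_{a\in\cA}Q_a\,a-\lambda\theta_\star\Bigr\|_{V_t^{-1}}
\le\sqrt\lambda\,C_{\theta_\star}+\sum_{a\in\cA}Z_a .
\]

Fix $a$. Assumption~\ref{ass:noise} and successive conditioning give $\E\exp(uQ_a-\sigma^2u^2N_a/2)\le1$ for every real $u$. Consider the grid
\[
U:=\{\pm2^{-k}\ell_n:\ k=0,1,\dots,\lfloor\log_4n\rfloor\},
\qquad |U|\le2+\log_2n=e^{\ell_n^2}.
\]
If $N_a\ge1$, the choice $k=\lfloor\log_4N_a\rfloor$ yields some $u\in U$ with $uQ_a\ge0$ and $\ell_n\le|u|\sqrt{N_a}\le2\ell_n$. Therefore
\[
\exp\bigl(\ell_nZ_a-2\sigma^2\ell_n^2\bigr)\le\sum_{u\in U}\exp\bigl(uQ_a-\sigma^2u^2N_a/2\bigr),
\]
and this also holds when $N_a=0$. The right side has mean at most $e^{\ell_n^2}$, so Jensen's inequality gives $\E Z_a\le(1+2\sigma^2)\ell_n$. Summing over $a\in\cA$ proves the lemma.
\end{proof}

\end{document}
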